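# Sharp Generalization Bounds for Implicit Hypergraph Neural Networks: A Resolvent Inequality and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit hypergraph neural network (IHGNN) represents $n$ nodes by the solution of $Z=\phi(MZW+\tilde X)$, where $M$ is the propagation matrix of a hypergraph. For $\|W\|\le\kappa<1$, Li, Tang and Jiang (2025) state a transductive generalization bound proportional to $1/((1-\kappa)\sqrt n)$. We show that $1/(1-\kappa)$ accounts only for the top eigenvalue of $M$, and that their bound fails on cycles. The correct quantity is
$$\Gamma=1+\|\kappa M(I-\kappa M)^{-1}\|_F .$$
For ReLU networks of any width, on any admissible hypergraph with $s$ training and $u$ test nodes, we bound the generalization gap by $O(\Gamma/\sqrt{\min\{s,u\}})$. A version of this bound holds for all Lipschitz activations. The key step is the inequality $\|(I-\kappa M)Z\|_F\le\|\tilde X\|_F$ for the nonlinear equilibrium. For balanced splits and every $\kappa$, the bound is optimal up to polylogarithmic factors on each hypergraph that has small hyperedges or few hyperedges per node. It is also optimal for each prescribed spectrum.

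## 1 Introduction

Hypergraph neural networks learn from relations among groups of entities (Feng et al., 2019). Implicit models replace a stack of layers by a fixed-point equation, which lets information travel over long distances (Bai et al., 2019; Gu et al., 2020). The IHGNN of Li, Tang and Jiang (2025) combines these two ideas.

Their main generalization result, Theorem 4.9 of that paper, does not involve the hypergraph. However, the recurrent matrix $W$ is bounded only in spectral norm, and a wide matrix of this kind can store a label for every node. What limits this memorization is the smoothing performed by the hypergraph. The difficulty is to measure that smoothing through infinitely many nonlinear steps.

Our contributions are as follows.

- **A resolvent inequality.** The nonlinear equilibrium obeys the same smoothness estimate as linear diffusion, with the optimal constant $1$ (Theorem 4.1).
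- **A width-free generalization bound.** For ReLU, the gap is controlled by $\Gamma$, with no logarithmic factor and no dependence on the input or hidden dimension. A second bound covers every Lipschitz activation (Theorem 4.3).
- **Matching lower bounds.** The quantity $\Gamma$ is necessary on each sparse hypergraph and for each spectrum, uniformly in $\kappa$ (Theorems 4.5 and 4.6). The same construction disproves the earlier bound (Corollary 4.7).

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 lists open questions. All proofs are in the appendices.

## 2 Related Work

### 2.1 Generalization of Implicit and Graph Models

For implicit networks on independent samples, Pabbaraju et al. (2021) prove width-dependent PAC-Bayes bounds. Fung and Berkels (2024) prove a bound that grows as the square root of the number of parameters, hence linearly in the width. Fu et al. (2023) study transductive learning with an implicit layer that is linear in the state. Bounds for explicit graph and hypergraph networks include those of Esser et al. (2021), Wang et al. (2025) and Martirosyan et al. (2026). We are not aware of matching width-free upper and lower bounds for a nonlinear implicit graph model.

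### 2.2 Norm-Based Bounds and Spectral Methods

The size-independent bounds of Golowich et al. (2018) and Shamir (2026) need more than a spectral bound on each layer, for instance a Frobenius bound. Golowich et al. (2018) and Vardi et al. (2022) show that spectral norms alone do not suffice for feedforward networks. Our Lemma C.1 adapts the one-hidden-layer arguments of these two papers.

We borrow three further ideas.

- ReLU does not increase Dirichlet energy (Cai and Wang, 2020). We turn this into a second-order estimate, in the spirit of regularity theory for variational inequalities (Brezis and Stampacchia, 1968).
- The damping identity in Lemma D.4 is the forward–backward identity used by Winston and Kolter (2020).
- Lemma D.5 is a weaker form of the localization theorem of Lee, Oveis Gharan and Trevisan (2014). We include a short proof along their lines.

## 3 Preliminaries

### 3.1 Notation

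We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $i$-th row of a matrix $X$ is $X_i$. The letters $c,C$ denote positive universal constants. The vectors $\varepsilon$ and $\sigma$ have independent uniform $\pm1$ entries. Throughout, $n\ge2$ and $L:=\lceil\log_2n\rceil+2$.

### 3.2 Hypergraph

A hypergraph on $[n]$ is *admissible* if its weights satisfy $w_e\ge0$ and its degrees $D_i=\sum_{e\ni i}w_e$ are positive. With $D=\operatorname{Diag}(D_i)$, its propagation matrix is
$$M=\sum_e v_ev_e^\top,\qquad v_e:=\sqrt{w_e/|e|}\;D^{-1/2}\mathbf 1_e .$$
This matrix is positive semidefinite and entrywise nonnegative, and it fixes $D^{1/2}\mathbf 1$. Hence the Dirichlet energy of a matrix $Z$ with $n$ rows is
$$\mathcal E(Z):=\langle Z,(I-M)Z\rangle=\frac12\sum_{i,j}M_{ij}\sqrt{D_iD_j}\,\Big\|\frac{Z_i}{\sqrt{D_i}}-\frac{Z_j}{\sqrt{D_j}}\Big\|^2. \tag{1}$$
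In particular, the eigenvalues of $M$ satisfy $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. The hypergraph is *regular* if all degrees are equal, in which case $M\mathbf 1=\mathbf 1$.

### 3.3 Implicit Hypergraph Neural Networks

Given features $X\in\mathbb R^{n\times d}$, an IHGNN with hidden width $d_h$ and $d'$ outputs computes
$$\tilde X=X\Theta_1+\mathbf 1b^\top,\qquad Z=\phi(MZW+\tilde X),\qquad \hat Y=Z\Theta_2 .$$
The activation $\phi$ acts entrywise. If it is $1$-Lipschitz and $\|W\|<1$, then $Z$ exists and is unique by Banach's fixed-point theorem. We call $\phi$ *homogeneous* if $\phi(at)=a\phi(t)$ for all $a\ge0$. ReLU and leaky ReLU are examples.

The hypergraph, features and labels $y_i$ are fixed. A uniformly random set $S$ of $s\ge1$ nodes is used for training, and the other $u=n-s\ge1$ nodes for testing. Let $\hat{\mathcal L}_s$ and $\mathcal L_u$ be the averages of $\ell(\hat Y_i,y_i)$ over these two sets. Put
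$$m:=\min\{s,u\},\qquad P:=\frac1s+\frac1u,\qquad Q:=\frac{n}{(n-1/2)(1-1/(2\max\{s,u\}))}.$$

## 4 Generalization of Implicit Hypergraph Neural Networks

### 4.1 Regularity Analysis

Contraction alone gives $\|Z\|_F\le\|\tilde X\|_F/(1-\kappa)$ when $\phi(0)=0$. Our first result shows that the component of $Z$ at eigenvalue $\lambda$ is amplified by at most $1/(1-\kappa\lambda)$, even though $\phi$ mixes the eigenspaces.

**Theorem 4.1 (Resolvent inequality).** *Let the hypergraph be admissible, let $\|W\|\le\kappa<1$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Suppose that $\phi$ is homogeneous, or that $\kappa M\mathbf 1\le\mathbf 1$ entrywise. Then for every $\tilde X$, the solution of $Z=\phi(MZW+\tilde X)$ satisfies*
$$\|(I-\kappa M)Z\|_F\le\|\tilde X\|_F .$$

Equality holds for the identity activation and $W=\kappa I$. The proof is in Appendix B.

### 4.2 Transductive Generalization Analysis

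**Assumption 4.2.** The hypergraph is admissible, and the following hold.

- **Features:** $\|X\|_F\le\sqrt n\,C_X$.
- **Parameters:** the class $\mathcal H$ consists of all IHGNNs with $\|\Theta_1\|_F\le\rho_1$, $\|\Theta_2\|_F\le\rho_2$, $\|b\|\le C_b$ and $\|W\|\le\kappa<1$.
- **Loss:** $\ell(\cdot,y)$ is $C_\ell$-Lipschitz for every $y$.
- **Activation:** $\phi$ is $1$-Lipschitz.

This is weaker than the assumption of Li et al., who bound every row of $X$ and take $d=d_h=d'$. Define
$$\Delta:=\sup_{f\in\mathcal H}\big(\mathcal L_u(f)-\hat{\mathcal L}_s(f)\big),\qquad \beta:=\rho_1C_X+C_b+|\phi(0)|\sqrt{d_h},$$
$$\Gamma:=1+\Big(\sum_{k=1}^n\frac{\kappa^2\lambda_k^2}{(1-\kappa\lambda_k)^2}\Big)^{1/2},\qquad \Gamma':=1+\Big(\sum_{k=1}^n\frac{\kappa^2\lambda_k^2}{(1-\kappa)(1-\kappa\lambda_k)}\Big)^{1/2}.$$
We have $\Gamma\le\Gamma'\le\Gamma/\sqrt{1-\kappa}$. The width enters $\beta$ only if $\phi(0)\neq0$. The following theorem is our main result and is proved in Appendix C.

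**Theorem 4.3 (Spectral generalization bound).** *Let Assumption 4.2 hold.*

*(a) If $\phi$ is homogeneous, then*
$$\mathbb E\,\Delta\le12\,C_\ell\,\rho_2\,(\rho_1C_X+C_b)\,\Gamma\sqrt{d'/m}.$$

*(b) For every $\phi$,*
$$\mathbb E\,\Delta\le C\log(2m)\,C_\ell\,\rho_2\,\beta\,\Gamma'\sqrt{d'/m}.$$
*If $\kappa M\mathbf 1\le\mathbf 1$, for example on a regular hypergraph, then $\Gamma'$ can be replaced by $\Gamma$.*

*(c) If $\ell$ takes values in $[0,1]$, then with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*
$$\mathcal L_u(f)\le\hat{\mathcal L}_s(f)+\mathbb E\,\Delta+\sqrt{\tfrac{PQ}{2}\log\tfrac1\delta}.$$

**Remark 4.4 (Comparison with prior work).** Li et al. state that, with probability at least $1-\delta$ and a constant $c_0<5.05$,
$$\Delta\le\frac{\sqrt2\,\rho_2C_\ell(\rho_1C_X+\sqrt d\,C_b)}{(1-\kappa)\sqrt n}+c_0P\sqrt m+\sqrt{\tfrac{PQ}2\log\tfrac1\delta}. \tag{2}$$
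Keeping only $\lambda_1$ in $\Gamma$ gives exactly $1/(1-\kappa)$. Suppose that this term dominates, the split is balanced and $d'$ is fixed. Then part (a) gives the rate of (2) without the factor $\sqrt d$.

The other eigenvalues measure the effect of the hypergraph. If all hyperedges have at least $p_0$ nodes, then $\sum_k\lambda_k^2\le\operatorname{tr}M\le n/p_0$, so
$$\frac{\Gamma}{\sqrt n}\le\frac1{(1-\kappa)\sqrt n}+\frac{\kappa}{(1-\kappa\lambda_2)\sqrt{p_0}} .$$
Large hyperedges therefore guarantee generalization at every width.

### 4.3 Optimality Analysis

In this subsection $\phi$ is ReLU. In Theorems 4.5 and 4.6 we take $d\ge2L$, $d_h\ge4nL$, $d'=1$ and $\ell(\hat y,y)=C_\ell|\hat y-y|$. The values of $\kappa\in[0,1)$, $s$ and $u$ are arbitrary. Proofs are in Appendix D.

Let $p$ be the largest hyperedge size, let $q$ be the largest number of hyperedges containing one node, and put
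$$\tau:=\min\{p^{1/2},q^{3/2}\}.$$
Every ordinary weighted graph has $\tau\le\sqrt2$.

**Theorem 4.5 (Lower bound on each hypergraph).** *For every admissible hypergraph there are labels, and features with $\|X\|_F\le\sqrt n\,C_X$, such that*
$$\mathbb E\,\Delta\ge\frac{c}{\tau L^{12}}\cdot\frac{C_\ell\,\rho_2\,\rho_1C_X\,\Gamma}{\sqrt n}.$$

Suppose that $s\asymp u$, that $C_b=O(\rho_1C_X)$, and that $p$ or $q$ is polylogarithmic in $n$. Then Theorems 4.3 and 4.5 determine the worst-case gap of the given hypergraph up to a polylogarithmic factor that does not depend on $\kappa$.

The next result uses the row bound of Li et al. It shows that no function of the spectrum improves on $\Gamma$ by more than a polylogarithmic factor.

**Theorem 4.6 (Lower bound for each spectrum).** *Let $n$ be a power of two and let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$. There are a regular hypergraph with this spectrum, labels, and features with $\|X_i\|\le C_X$ for all $i$, such that*
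$$\mathbb E\,\Delta\ge\frac{c}{L^{9}}\cdot\frac{C_\ell\,\rho_2\,\rho_1C_X\,\Gamma}{\sqrt n}.$$

**Corollary 4.7 (Failure of the hypergraph-independent bound).** *Consider the cycle on $n\ge4$ nodes, with $n$ even. Let $s=u$, $\kappa=1/2$, $\rho_1=\rho_2=1$, $d=d_h=d'=4nL$ and $C_b\le d^{-1/2}$. There are labels, features with $\|X_i\|\le1$, and a $1$-Lipschitz loss with values in $[0,1]$, such that $\Delta\ge2^{-10}L^{-7/2}$ with probability at least $2^{-10}L^{-7/2}$.*

With $\delta=1/n$, the right side of (2) is $O(\sqrt{\log n/n})$ in this example. Hence (2) is false for large $n$.

## 5 Conclusion and Future Work

The generalization gap of a wide ReLU IHGNN is governed by the Frobenius norm of $\kappa M(I-\kappa M)^{-1}$. We have not optimized the powers of $L$, and we do not know whether the factor $\tau$ is necessary. The lower bounds also leave open the exact gap for narrow networks, for many outputs, and for very unbalanced splits.

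## Appendix A. Preliminaries

We use the following known facts. All index sets below are bounded.

**Lemma A.1 (Sampling; Hoeffding, 1963; Gross and Nesme, 2010).** Let $N,N'\in\mathbb R^n$ be the count vectors of uniform samples of size $m$ from $[n]$, drawn without and with replacement respectively. Then $\mathbb EF(N)\le\mathbb EF(N')$ for every convex $F$.

**Lemma A.2 (Contraction).**

(i) (Ledoux and Talagrand, 1991, Theorem 4.12.) If $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then $\mathbb E\sup_{y\in T}\langle\varepsilon,\psi(y)\rangle^2\le4\,\mathbb E\sup_{y\in T}\langle\varepsilon,y\rangle^2$.

(ii) (Maurer, 2016.) If the functions $g_i:\mathbb R^{d'}\to\mathbb R$ are $1$-Lipschitz, then $\mathbb E\sup_{Y\in T}\sum_i\varepsilon_ig_i(Y_i)\le\sqrt2\,\mathbb E\sup_{Y\in T}\sum_{i,j}\varepsilon_{ij}Y_{ij}$.

(iii) The quantity $\mathbb E\sup_{y\in T}\sum_ia_i\varepsilon_iy_i$ is nondecreasing in each $|a_i|$, since it is convex and even in $a_i$.

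**Lemma A.3 (Concentration).**

(i) (Talagrand; see Ledoux and Talagrand, 1991.) If $F$ is convex and $a$-Lipschitz, then $\Pr(F(\varepsilon)>\mathbb EF+t)\le Ce^{-ct^2/a^2}$ for $t\ge0$.

(ii) (El-Yaniv and Pechyony, 2009.) Suppose that $F(S)$ changes by at most $P$ when a training node and a test node are exchanged. Then $F\le\mathbb EF+\sqrt{(PQ/2)\log(1/\delta)}$ with probability at least $1-\delta$.

**Lemma A.4 (Packing).**

(i) (Gilbert–Varshamov.) The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.

(ii) (Sudakov; see Ledoux and Talagrand, 1991.) If the points of a finite set $T\subset\mathbb R^n$ are at pairwise distance at least $a$, and $g$ is standard Gaussian, then $\mathbb E\max_{y\in T}\langle g,y\rangle\ge ca\sqrt{\log|T|}$.

## Appendix B. Regularity Analysis

**Proof of Theorem 4.1.** Put $A=I-\kappa M$ and $Y=MZW+\tilde X$, so that $Z=\phi(Y)$. We first claim that
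$$\langle Z,AZ\rangle\le\langle Y,AY\rangle. \tag{3}$$
If $\phi$ is homogeneous, it commutes with division by $\sqrt{D_i}$. Then (3) follows from (1) and $A=(1-\kappa)I+\kappa(I-M)$. If $\kappa M\mathbf 1\le\mathbf 1$, it follows termwise from
$$\langle Y,AY\rangle=\sum_i\big(1-\kappa(M\mathbf 1)_i\big)\|Y_i\|^2+\frac\kappa2\sum_{i,j}M_{ij}\|Y_i-Y_j\|^2 .$$

Let $\Xi=AZ$. We expand the right side of (3), using $AM=MA$ and $\|A^{1/2}MZW\|_F\le\kappa\|A^{1/2}MZ\|_F$. This gives
$$\langle Z,A(I-\kappa^2M^2)Z\rangle\le2\langle M\Xi W,\tilde X\rangle+\|\tilde X\|_F^2-\kappa\langle\tilde X,M\tilde X\rangle .$$
Since $I-\kappa^2M^2=A(I+\kappa M)$, the left side equals $\|\Xi\|_F^2+\kappa\langle\Xi,M\Xi\rangle$. Since $M$ is positive semidefinite,
$$2\langle M\Xi W,\tilde X\rangle\le2\kappa\|M^{1/2}\Xi\|_F\|M^{1/2}\tilde X\|_F\le\kappa\langle\Xi,M\Xi\rangle+\kappa\langle\tilde X,M\tilde X\rangle .$$
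The terms containing $M$ cancel, leaving $\|\Xi\|_F^2\le\|\tilde X\|_F^2$. ∎

A weaker estimate needs neither homogeneity nor the row-sum condition.

**Lemma B.1 (First-order estimate).** *If $\phi$ is $1$-Lipschitz, $\phi(0)=0$ and $\|W\|\le\kappa<1$, then $\sqrt{1-\kappa}\,\|A^{1/2}Z\|_F\le\|\tilde X\|_F$.*

*Proof.* We have $\|Z\|_F\le\kappa\|MZ\|_F+\|\tilde X\|_F$. Convexity of the square gives $\|Z\|_F^2\le\kappa\|MZ\|_F^2+\|\tilde X\|_F^2/(1-\kappa)$. Now use $M^2\preceq M$. ∎

## Appendix C. Transductive Generalization Bound

**Lemma C.1 (One hidden layer).** *Let $K$ be a matrix with $m$ rows, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. With $V$ ranging over matrices with any number of columns,*
$$\Big(\mathbb E\sup_{\|V\|_F\le1}\|\phi(KV)^\top\varepsilon\|^2\Big)^{1/2}\le c_\phi\|K\|_F,$$
*where $c_\phi=2$ for homogeneous $\phi$, and $c_\phi=C\log(2m)$ in general.*

*Proof.* For a function $\psi$, put $\mathsf N_\psi=\sup_{\|v\|\le1}|\langle\varepsilon,\psi(Kv)\rangle|$. A nonzero column $v$ of $V$ satisfies $\phi(Kv)=\|v\|\,\psi(Kv/\|v\|)$ with $\psi(t)=\phi(\|v\|t)/\|v\|$. Hence $\|\phi(KV)^\top\varepsilon\|\le\sup_\psi\mathsf N_\psi$, the supremum being over these rescalings of $\phi$. If $\phi$ is homogeneous, they all equal $\phi$, and Lemma A.2(i) finishes the proof.

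In general, we take the supremum over all $1$-Lipschitz $\psi$ with $\psi(0)=0$. This class is invariant under rescaling, so we may assume $\|K\|_F=1$. Then $\|Kv\|\le1$.

For $j\ge1$, let $a=2^{-j-1}$ and define a grid by $t_0=0$ and $t_{l+1}-t_l=a(t_l+m^{-1/2})$. Approximate $\psi$ on $[0,1]$ by a function $\psi_j$ that vanishes at $0$ and has slope $\pm1$ on each grid interval. The spacings increase, so a greedy choice of signs keeps the error at both ends of each interval at most its length. Doing the same on $[-1,0]$ gives
$$|\psi(t)-\psi_j(t)|\le2^{-j}(|t|+m^{-1/2})\qquad(|t|\le1).$$
This also holds for $\psi_0:=0$. There are at most $\exp(C2^j\log(2m))$ possible functions $\psi_j$, and $\|(\psi-\psi_j)(Kv)\|\le2^{1-j}$.

Each difference $\chi=\psi_j-\psi_{j-1}$ is $2$-Lipschitz, so $\mathbb E\mathsf N_\chi\le4$ by Lemma A.2(i). Moreover, $\mathsf N_\chi$ is convex and $6\cdot2^{-j}$-Lipschitz in $\varepsilon$. Lemma A.3(i) and a union bound over the differences at level $j$ give
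$$\big\|\max_\chi\mathsf N_\chi\big\|_{L^2}\le4+C2^{-j/2}\sqrt{\log(2m)} .$$
Sum this over $1\le j\le J:=\lceil\log_2(2m)\rceil$. The remainder $\psi-\psi_J$ contributes at most $\sqrt m\,2^{1-J}\le1$. ∎

**Proof of Theorem 4.3.**

*Step 1: reduction to one hidden layer.* Let $\phi_0=\phi-\phi(0)$ and $Z'=Z-\phi(0)\mathbf 1\mathbf 1^\top$. Then $Z'=\phi_0(Y)$, where
$$Y=MZ'W+\tilde X',\qquad \tilde X'=X\Theta_1+\mathbf 1b^\top+\phi(0)M\mathbf 1\mathbf 1^\top W,\qquad\|\tilde X'\|_F\le\sqrt n\,\beta .$$
If Theorem 4.1 applies to $\phi_0$, set $(A_*,\Gamma_*)=(A,\Gamma)$. Otherwise set $(A_*,\Gamma_*)=(\sqrt{1-\kappa}\,A^{1/2},\Gamma')$ and use Lemma B.1. In both cases,
$$\|A_*Z'\|_F\le\sqrt n\,\beta,\qquad\Gamma_*=1+\kappa\|MA_*^{-1}\|_F.$$

Writing $MZ'W=MA_*^{-1}(A_*Z'W)$, we obtain $Y=\sum_{a=1}^4K_aV_a$ with $\|V_a\|_F\le1$ and
$$K_1=\rho_1X,\quad K_2=C_b\mathbf 1,\quad K_3=|\phi(0)|\sqrt{d_h}\,M\mathbf 1,\quad K_4=\kappa\sqrt n\,\beta\,MA_*^{-1}.$$
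Drop the terms with $K_a=0$, and put $k_a=\|K_a\|_F$ and $k=\sum_ak_a$. Place the matrices $\sqrt{k/k_a}\,K_a$ side by side to form $K$, and stack the matrices $\sqrt{k_a/k}\,V_a$ to form $V$. Then
$$Z'=\phi_0(KV),\qquad\|V\|_F\le1,\qquad\|K\|_F=k\le\sqrt n\,\beta\,\Gamma_* .$$
The matrix $K$ does not depend on the trainable parameters.

*Step 2: symmetrization.* Let $\mathcal L_n$ be the average loss over all nodes. Then
$$\mathcal L_u-\hat{\mathcal L}_s=\tfrac nu(\mathcal L_n-\hat{\mathcal L}_s)=\tfrac ns(\mathcal L_u-\mathcal L_n).$$
Use the expression that involves the smaller of the two node sets. Its prefactor is at most $2$. Let $I=(i_1,\dots,i_m)$ be independent uniform nodes, and let a subscript $I$ select the corresponding rows. We apply Lemma A.1 and symmetrization, then Lemma A.2(ii) and Cauchy–Schwarz over the columns of $\Theta_2$:
$$\mathbb E\Delta\le\frac4m\,\mathbb E\sup_{\mathcal H}\sum_{t=1}^m\varepsilon_t\,\ell(\hat Y_{i_t},y_{i_t})\le\frac{4\sqrt2\,C_\ell\rho_2\sqrt{d'}}m\Big(\mathbb E\sup_{\mathcal H}\|Z_I^\top\varepsilon\|^2\Big)^{1/2}.$$
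We have $\mathbb E\|K_I\|_F^2=(m/n)\|K\|_F^2$. By Lemma C.1, the last factor is therefore at most
$$c_{\phi_0}\sqrt m\,\beta\,\Gamma_*+|\phi(0)|\sqrt{d_hm}.$$
The second term is at most $\sqrt m\,\beta$, which proves (b). For homogeneous $\phi$ it vanishes, and (a) follows from $8\sqrt2<12$.

*Step 3: concentration.* For a loss with values in $[0,1]$, exchanging a training node and a test node changes $\Delta$ by at most $P$. Lemma A.3(ii) gives (c). ∎

## Appendix D. Optimality Analysis

Here $\phi$ is ReLU, and unused input and hidden coordinates are padded with zeros. Let $\mathcal F(X)\subset\mathbb R^n$ be the set of scalar outputs obtained with $\|\Theta_1\|_F,\|\Theta_2\|_F\le1$, $b=0$ and $\|W\|\le\kappa$. This set contains $0$. Define
$$\mathfrak R(X):=\mathbb E\sup_{f\in\mathcal F(X)}\langle\sigma,f\rangle,\qquad r_k:=\frac{\kappa\lambda_k}{1-\kappa\lambda_k}.$$
Taking $W=0$ and applying Khintchine's inequality gives
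$$\mathfrak R(\mathbf 1/\sqrt n)\ge1/\sqrt2. \tag{4}$$

**Lemma D.1 (From complexity to the gap).** *For the features $\sqrt n\,C_XX$, some labels give $\mathbb E\Delta\ge C_\ell\rho_1\rho_2C_X\,\mathfrak R(X)/\sqrt n$.*

*Proof.* By homogeneity, $\mathcal H$ realizes $\hat y=\sqrt n\rho_1\rho_2C_Xf$ for every $f\in\mathcal F(X)$. Let $y_0$ bound all entries of these outputs in absolute value, and take labels $y_i=-y_0\varepsilon_i$. The loss at node $i$ is then $C_\ell(y_0+\varepsilon_i\hat y_i)$.

The gap of $\hat y$ is therefore $C_\ell\sum_i\xi_i\varepsilon_i\hat y_i$, where $\xi_i=-1/s$ on $S$ and $\xi_i=1/u$ elsewhere. Since $|\xi_i|\ge1/n$, Lemma A.2(iii) gives the claim on average over $\varepsilon$. Hence it holds for some $\varepsilon$. ∎

### D.1 An Encoding Gadget

Let $\nu=L-2$ and $N=2^\nu$, so that $n\le N<2n$. Enumerate $\{0,1\}^\nu$ as $z_1,\dots,z_N$. The Walsh matrix $O_{aj}=N^{-1/2}(-1)^{\langle z_a,z_j\rangle}$ is symmetric and orthogonal. Let $\Lambda$ be the matrix with rows $(z_a,1)/\sqrt L$. These rows have norm at most $1$.

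Let $(\alpha_t,\theta_t)_{t\in[L]}$ list the pair $(-1,-1)$ and the pairs $(2(-1)^l,\,l-\frac12)$ for $0\le l\le\nu$. The function $\zeta(x)=\sum_t\alpha_t\phi(x-\theta_t)$ equals $x$ on $[-\frac12,\frac12]$, and its slope changes sign at $\frac12,\frac32,\dots,\nu-\frac12$. Thus
$$\zeta(l+x)=(-1)^lx\qquad\text{for }l\in\{0,\dots,\nu\},\ |x|\le\tfrac12. \tag{5}$$

For $o\in\{0,\frac12\}$, let $T_o$ have columns $(z_j,\,o-\theta_t)/(\sqrt NL^{3/2})$, indexed by $(j,t)\in[N]\times[L]$. Since $\nu+(\nu+1)^2\le L^2$, we have $\|T_o\|_F\le1$. Also,
$$(\Lambda T_o)_{a,(j,t)}=\frac{\langle z_a,z_j\rangle+o-\theta_t}{\sqrt N\,L^2}. \tag{6}$$

**Lemma D.2 (One-hot encoding).** *Let $\gamma=1/(4L^{5/2})$. There is a matrix $V$ with $\|V\|\le1$ and $\phi(\Lambda T_{1/2})V=\gamma I_N$.*

*Proof.* The matrix $V_0=I_N\otimes\alpha/(2\sqrt L)$ has norm at most $1$. By (5) and (6), $\phi(\Lambda T_{1/2})V_0=\gamma O$. Take $V=V_0O$. ∎

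We call $\psi_1,\dots,\psi_k\in\mathbb R^n$ *cells* if they are nonnegative unit vectors with disjoint supports. Let $\Psi\in\mathbb R^{n\times N}$ have these columns, followed by zero columns. Vectors in $\mathbb R^k$ are padded in the same way. If a matrix $F$ is nonnegative and has at most one nonzero entry per row, then $\phi(FY)=F\phi(Y)$ for every $Y$.

The cells are *flat* if the hypergraph is regular and the cells are the normalized indicators of a partition of $[n]$ into $k$ equal blocks. In that case every row of $\Psi/\sqrt k$ has norm $n^{-1/2}$.

### D.2 Two Constructions

The first construction uses a single propagation step.

**Lemma D.3 (One-step memorization).** *Let $\psi_1,\dots,\psi_k$ be cells, and let $\omega\in\mathbb R^k$ be a nonnegative unit vector. Some $X$ with $\|X\|_F\le1$ satisfies*
$$\mathfrak R(X)\ge\frac{\kappa}{32L^{7/2}}\sum_a\omega_a\langle\psi_a,M\psi_a\rangle .$$
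*For flat cells and constant $\omega$, all rows of $X$ have norm at most $n^{-1/2}$.*

*Proof.* Put $F=\Psi\operatorname{Diag}(\omega)$, $R=MF\Psi^\top$ and $h_i=\|R_i\|$. Then $\|h\|\le1$. Let $\Lambda_{[n]}$ and $O_{[n]}$ consist of the first $n$ rows of $\Lambda$ and $O$. Use two hidden blocks of width $NL$, with
$$X=[\,F\Lambda,\ \operatorname{Diag}(h)\Lambda_{[n]}\,],\qquad\Theta_1=\begin{pmatrix}T_{1/2}&0\\0&T_0\end{pmatrix}.$$
Both matrices have Frobenius norm at most $\sqrt2$. We normalize them at the end.

Given $\sigma$, let the only nonzero block of $W$ be
$$W_{12}=\kappa\,V\Psi^\top\operatorname{Diag}(\sigma)\,O_{[n]}\,\big(I_N\otimes\mathbf 1_L^\top/\sqrt L\big).$$
Then $\|W\|\le\kappa$. The first block of the equilibrium is $Z^{(1)}=F\phi(\Lambda T_{1/2})$, so $Z^{(1)}V=\gamma F$. If $h_i>0$, the pre-activation of neuron $(j,t)$ of the second block at node $i$ is
$$\frac{h_i}{\sqrt NL^2}\big(\langle z_i,z_j\rangle+x_{ij}-\theta_t\big),\qquad x_{ij}:=\frac{\kappa}{4Lh_i}\sum_{l=1}^nR_{il}\,\sigma_l\,(-1)^{\langle z_l,z_j\rangle}.$$
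By Hoeffding's inequality, all $|x_{ij}|\le\frac12$ with probability at least $1-2N^2e^{-2L^2}\ge\frac12$.

Let $\Theta_2$ vanish on the first block and have entries $\alpha_t/(2\sqrt{NL})$ on the second, so that $\|\Theta_2\|\le1$. On the event above, (5) and the orthogonality of the Walsh characters give
$$f_i=\frac{h_i}{2NL^{5/2}}\sum_j(-1)^{\langle z_i,z_j\rangle}x_{ij}=\frac{\kappa}{8L^{7/2}}\,\sigma_iR_{ii}.$$
If $h_i=0$, then $f_i=0=R_{ii}$. Therefore $\langle\sigma,f\rangle=\kappa\operatorname{tr}R/(8L^{7/2})$, and $\operatorname{tr}R=\sum_a\omega_a\langle\psi_a,M\psi_a\rangle$.

Off the event we use $f=0$. Dividing both $X$ and $\Theta_1$ by $\sqrt2$ halves the output, and the bound follows. In the flat case $M$ is row-stochastic, so $h_i\le\|(MF)_i\|\le n^{-1/2}$. This proves the last claim. ∎

The second construction uses the recurrence to amplify cells of low energy.

**Lemma D.4 (Recurrent amplification).** *Let $\psi_1,\dots,\psi_k$ be cells with $\mathcal E(\psi_a)\le\mu$, and suppose that $\eta:=2^{15}L^5(1-\kappa+\mu)\le1$. Then $X=\Psi\Lambda/\sqrt k$ satisfies $\|X\|_F\le1$ and*
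$$\mathfrak R(X)\ge\frac{c\sqrt k}{L^8(1-\kappa+\mu)} .$$
*For flat cells, all rows of $X$ have norm at most $n^{-1/2}$.*

*Proof.* The norm claims hold because the rows of $\Lambda$ have norm at most $1$.

*Step 1: a network without propagation.* Put $F=\Psi/\sqrt k$. Use hidden blocks of widths $NL$ and $2N$, with $\Theta_1=[T_{1/2},0]$ and $\Theta_2=(0,\mathbf 1_{2N}/\sqrt{2N})$. For $\omega\in\{0,1\}^k$, let the only nonzero block of $W_0$ be
$$(W_0)_{12}=\tfrac1{2\sqrt2}\,V\operatorname{Diag}(\omega)\,[O,-O].$$
Then $\|W_0\|\le\frac12$. The equation $Z^0=\phi(Z^0W_0+X\Theta_1)$ is solved by
$$Z^0=FH,\qquad H=\Big[\phi(\Lambda T_{1/2}),\ \tfrac{\gamma}{2\sqrt2}\operatorname{Diag}(\omega)\,\phi([O,-O])\Big].$$
Each row of $\phi([O,-O])$ sums to $\sqrt N$, so $Z^0\Theta_2=\frac\gamma4F\omega$.

The rows of $H$ are nonnegative and have squared norm at most $2$. Also $\langle\psi_a,(I-M)\psi_{a'}\rangle\le0$ for $a\ne a'$. Hence
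$$\mathcal E(Z^0)=\frac1k\sum_{a,a'}\langle\psi_a,(I-M)\psi_{a'}\rangle\langle H_a,H_{a'}\rangle\le2\mu .$$

*Step 2: damping.* Let $W=(1-\eta)I+\eta W_0$. Then $\|W\|\le1-\eta/2\le\kappa$. The identity $\phi((1-\eta)\phi(y)+\eta y)=\phi(y)$ gives
$$Z^0=\phi(Z^0W+\eta X\Theta_1).$$
Let $Z$ solve $Z=\phi(MZW+\eta X\Theta_1)$. By homogeneity, $f_\omega:=Z\Theta_2/\eta$ belongs to $\mathcal F(X)$.

*Step 3: comparison.* Let $\Xi=Z-Z^0$. ReLU satisfies $(\phi(y)-\phi(y'))^2\le(\phi(y)-\phi(y'))(y-y')$, so
$$\begin{aligned}\|\Xi\|_F^2&\le\langle\Xi,M\Xi W\rangle-\langle\Xi,(I-M)Z^0W\rangle\\&\le(1-\tfrac\eta2)\langle\Xi,M\Xi\rangle+\tfrac12\mathcal E(\Xi)+\tfrac12\mathcal E(Z^0).\end{aligned}$$
Since $\|\Xi\|_F^2=\mathcal E(\Xi)+\langle\Xi,M\Xi\rangle$ and $\eta\le1$, this gives
$$\eta\|\Xi\|_F^2\le\mathcal E(\Xi)+\eta\langle\Xi,M\Xi\rangle\le2\mu.$$
By the choice of $\eta$, we get $\|\Xi\|_F\le\gamma/32$.

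*Step 4: packing.* If $\omega$ and $\omega'$ differ in at least $k/4$ places, then
$$\|f_\omega-f_{\omega'}\|\ge\frac1\eta\Big(\frac\gamma8-\frac{2\gamma}{32}\Big)=\frac{\gamma}{16\eta}.$$
Lemma A.4 yields $\mathbb E\sup_{f\in\mathcal F(X)}\langle g,f\rangle\ge c\gamma\sqrt k/\eta$. By Lemma A.2(iii), the left side is at most $\mathbb E\max_i|g_i|\cdot\mathfrak R(X)\le C\sqrt L\,\mathfrak R(X)$. Substituting $\gamma$ and $\eta$ finishes the proof. ∎

### D.3 Finding Cells

**Lemma D.5 (Cells of low energy).** *For every $k\in[n]$ there are at least $k/16$ cells with $\mathcal E(\psi_a)\le2^{17}L^3(1-\lambda_k)$.*

*Proof.* Put $\mu=1-\lambda_k$. Let the columns of $\Phi\in\mathbb R^{n\times k}$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. Let $Y=\Phi G$, where $G$ is a standard Gaussian $k\times4L$ matrix.

Give node $i$ the mass $\|\Phi_i\|^2$, so that the total mass is $k$. Assign each node of positive mass to the orthant containing $Y_i$. Call it *padded* if $\min_t|Y_{it}|\ge\|\Phi_i\|/(40L)$. Consider three events.

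1. The padded nodes have total mass at least $k/2$. Each node is unpadded with probability at most $0.08$, so this event fails with probability at most $0.16$.
2. $\mathcal E(Y)\le16Lk\mu$. Since $\mathbb E\,\mathcal E(Y)\le4Lk\mu$, this event fails with probability at most $1/4$.
3. For any two nodes in the same orthant, the rows of $\Phi$ make an angle of at most $\pi/3$. This event fails with probability at most $\binom n2(2/3)^{4L}\le1/32$.

Fix $G$ for which all three hold. An orthant containing a node $i$ then has mass at most $4\sum_j\langle\Phi_j,\Phi_i\rangle^2/\|\Phi_i\|^2=4$.

For $a\in\{\pm1\}^{4L}$, let $\varphi_a(y)=\max\{0,\min_ta_ty_t\}$ and $u_a=(\varphi_a(Y_i))_{i\le n}$. The vectors $u_a$ are nonnegative and have disjoint supports. The map $y\mapsto(\varphi_a(y))_a$ is homogeneous. It is $1$-Lipschitz on each closed orthant, hence everywhere. By (1),
$$\sum_a\mathcal E(u_a)\le\mathcal E(Y)\le16Lk\mu.$$

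Let $\pi_a\le4$ be the padded mass of orthant $a$. Then $\|u_a\|^2\ge\pi_a/(40L)^2$. The orthants with $\mathcal E(u_a)>64L\mu\pi_a$ have total padded mass at most $k/4$. So at least $k/16$ of the other orthants have $\pi_a>0$. For these, $u_a/\|u_a\|$ has energy at most $64\cdot1600\,L^3\mu\le2^{17}L^3\mu$. ∎

**Lemma D.6 (Cells in sparse hypergraphs).** *There are cells with $\sum_a\langle\psi_a,M\psi_a\rangle^2\ge\|M\|_F^2/\tau^2$.*

*Proof.* We have $M_{ii}\ge1/p$. Hence the coordinate vectors give $\sum_iM_{ii}^2\ge\operatorname{tr}M/p\ge\|M\|_F^2/p$.

Alternatively, assign each node to a uniformly random hyperedge containing it. Let $v_e'$ be the restriction of $v_e$ to the nodes assigned to $e$. The vectors $\psi_e=v_e'/\|v_e'\|$ with $v'_e\ne0$ are cells, and $\langle\psi_e,M\psi_e\rangle\ge\langle\psi_e,v_e\rangle^2=\|v_e'\|^2$. Jensen's inequality gives $\mathbb E\|v_e'\|^4\ge\|v_e\|^4/q^2$. Each entry of $M=\sum_ev_ev_e^\top$ has at most $q$ nonzero summands, so $\|M\|_F^2\le q\sum_e\|v_e\|^4$ by Cauchy–Schwarz. Some assignment therefore achieves $\|M\|_F^2/q^3$. ∎

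### D.4 Proofs of the Lower Bounds

We will use the elementary inequality
$$(1-\kappa)+(1-\lambda_k)\le2(1-\kappa\lambda_k). \tag{7}$$

**Proof of Theorem 4.5.** Let $\mathfrak R^*=\sup_{\|X\|_F\le1}\mathfrak R(X)$. Call an index $k$ *slow* if $1-\kappa\lambda_k\le2^{-33}L^{-8}$, and *fast* otherwise.

For a slow index $k$, take the cells of Lemma D.5, with $\mu=2^{17}L^3(1-\lambda_k)$. By (7), $1-\kappa+\mu\le2^{18}L^3(1-\kappa\lambda_k)$. So Lemma D.4 applies and gives $\mathfrak R^*\ge c\sqrt k\,r_k/L^{11}$. Since $\sum_{k\le n}1/k\le L$,
$$\sum_{k\text{ slow}}r_k^2\le CL^{23}(\mathfrak R^*)^2 .$$

For the fast indices, apply Lemma D.3 to the cells of Lemma D.6, with $\omega_a$ proportional to $\langle\psi_a,M\psi_a\rangle$. This gives $\kappa\|M\|_F\le32\tau L^{7/2}\mathfrak R^*$, and hence
$$\sum_{k\text{ fast}}r_k^2\le CL^{16}\kappa^2\|M\|_F^2\le C\tau^2L^{23}(\mathfrak R^*)^2 .$$

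Together with (4), these estimates give $\Gamma\le C\tau L^{12}\mathfrak R^*$. Lemma D.1 completes the proof. ∎

**Proof of Theorem 4.6.** Start from the partition $\mathcal P_1=\{[n]\}$, and obtain $\mathcal P_{j+1}$ by halving a largest block of $\mathcal P_j$. Set $\lambda_{n+1}=0$. Make every block $e$ a hyperedge of weight $\sum_{j:\,e\in\mathcal P_j}(\lambda_j-\lambda_{j+1})$. All degrees equal $1$, and
$$M=\sum_{j=1}^n(\lambda_j-\lambda_{j+1})\Pi_j,$$
where $\Pi_j$ is the orthogonal projection onto the vectors that are constant on the blocks of $\mathcal P_j$. These projections are nested and $\Pi_j$ has rank $j$. So $M$ has the prescribed spectrum.

Let $k\le n$ be a power of two. The blocks of $\mathcal P_k$ give flat cells with $\langle\psi_a,M\psi_a\rangle\ge\lambda_k$. If $1-\kappa\lambda_k\le2^{-16}L^{-5}$, apply Lemma D.4 with $\mu=1-\lambda_k$, using (7). Otherwise apply Lemma D.3 with constant $\omega$. In both cases we obtain $X$ with rows of norm at most $n^{-1/2}$ and
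$$\mathfrak R(X)\ge c\sqrt k\,r_k/L^{17/2}.$$
The sequence $r_k$ is nonincreasing, so $\sum_kr_k^2\le L\max_j2^jr_{2^j}^2$. Combining this with (4) and Lemma D.1 proves the theorem. ∎

**Proof of Corollary 4.7.** The cycle is regular and has $M_{ii}=\frac12$. Apply Lemma D.3 to the coordinate vectors with constant $\omega$. We obtain $X$ with rows of norm at most $n^{-1/2}$ and $\mathfrak R(X)\ge\sqrt n/(128L^{7/2})$.

Use the features $\sqrt n\,X$. Since $M$ is row-stochastic, every network with $b=0$ satisfies $\max_i\|Z_i\|\le\frac12\max_i\|Z_i\|+1$. Its scalar outputs therefore lie in $[-2,2]$, and we may take $y_0=2$ in the proof of Lemma D.1.

Take the loss $\min\{1,|\hat y-y|/4\}$, applied to the first output coordinate. The truncation is inactive on these networks, so that proof gives $\mathbb E\Delta\ge2^{-9}L^{-7/2}$. Since $\Delta\le1$, we have $\Pr(\Delta\ge t)\ge\mathbb E\Delta-t$ for every $t\ge0$. Choose $t=2^{-10}L^{-7/2}$. ∎
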